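# How Well Can the Linear Coefficients of a Space-Time Autoregression with a Neural Network Be Estimated?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Wang and Andrews (2018, 2019) added a neural network to spatial and space-time autoregressions. Their PSTAR-ANN$(p)$ model, for $n$ sites and $T$ periods, is
$$Y_t=\sum_{i=0}^p\phi_iW_nY_{t-i}+X_t\beta+\boldsymbol F(X_t\boldsymbol\gamma')\lambda+\boldsymbol\varepsilon_t ,$$
with $h$ logistic neurons. They obtain $\sqrt{nT}$-asymptotic normality at a fixed parameter with nonsingular information. In their election study they interpret the signs of the estimated $\beta$. But the same covariates enter the model twice, and a sigmoid is almost linear near zero, so the network can take over part of the linear term. What accuracy can be guaranteed for $\beta$, and how does it depend on the network?

The theory of partially linear models does not answer this. Robinson (1988) and, for spatial data, Su and Jin (2010) study regression functions of the form
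$$x'\beta+m(z),$$
where $x$ must vary given $z$. Here $z=x$. Rügamer (2023) treats the same overlap in semi-structured networks by orthogonalization, which replaces $\beta$ with a different parameter.

The closest rate results concern mixtures. Heinrich and Kahn (2018) found the minimax rate $N^{-1/(4m-2)}$ for a mixing distribution with $m$ atoms, and Wu and Yang (2020) developed the Gaussian case by moment methods. Moment cancellation among small tanh neurons is also familiar from Watanabe (2009) and De Ryck, Lanthaler and Mishra (2021). I know of no minimax result for the linear coefficient that accompanies such a network.

This paper determines the minimax mean absolute error for one coordinate of $\beta$. Let $N=nT$, let the output weights satisfy $\sum|\lambda_i|\le\Lambda$, and take standard normal covariates. The answers are as follows.

| Network | Minimax error |
|---|---|
| No biases, any width $h$ (Theorem 1) | $\asymp k^{-3/2}N^{-1/(8k+2)}$, where $k=\min(h,\lceil\ln N\rceil)$ |
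| Biases bounded by $B$, $h\ge\ln N$ (Theorem 2) | $\asymp(\ln N)^{-\frac12-\frac2\pi\arctan(\pi/B)}$ |
| No biases, $h\ge\ln N\,\ln\ln N$ (Theorem 3) | $(1+o(1))\,\frac{3\pi^2}{8}\Lambda\,(\ln N)^{-3/2}$ |

The implied constants do not depend on $n$, $T$ or $h$. For the one- and two-neuron models fitted by Wang and Andrews, the rates are $N^{-1/10}$ and $N^{-1/18}$. In contrast, $\phi$ can be estimated at rate $N^{-1/2}$ uniformly over all widths.

The reduction to a modulus of continuity follows Donoho and Liu (1991), and the use of matched Taylor coefficients follows the mixture literature. The upper bounds are estimates for analytic continuation, a subject treated by Demanet and Townsend (2019) and Grabovsky and Hovsepyan (2018). The sharp dependence on the network comes from Möbius inversion, which converts logistic networks into rational functions.

## 2 PSTAR-ANN$(p)$ Model

Write $\sigma(u)=F(u)-\frac12=\frac12\tanh(u/2)$. The model is
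$$Y_t=\sum_{i=0}^p\phi_iW_nY_{t-i}+\boldsymbol g(X_t)+\boldsymbol\varepsilon_t,\qquad g(x)=\alpha+x'\beta+\sum_{i=1}^h\lambda_i\sigma(x'\gamma_i+b_i),\tag{1}$$
where $\boldsymbol g(X_t)=(g(x_{s,t}))_{s\le n}$ and $x_{s,t}\in\mathbb R^q$. The intercept is included, as it is in the election models, so centering $F$ is only a change of notation.

Fix $M,\Lambda,\Gamma>0$ and $B\ge0$. Let $\mathcal G(h,B)$ consist of the functions $g$ with
$$|\alpha|,|\beta|\le M,\qquad \sum_i|\lambda_i|\le\Lambda,\qquad|\gamma_i|\le\Gamma,\qquad|b_i|\le B .$$
The value $h=\infty$ denotes the union over all finite widths. The networks fitted by Wang and Andrews have $B=0$. The case $B>0$ arises when the neurons also receive a constant input. Put
$$\kappa=\tfrac2\pi\arctan(\pi/B),\qquad\text{with }\kappa=1\text{ when }B=0 .$$

We observe $Y_{1-p},\dots,Y_T$ and $X_1,\dots,X_T$. The object of study is
$$\mathcal R_{n,T}(h,B)=\inf_{\hat\beta_1}\ \sup_{\phi\in\Phi,\ g\in\mathcal G(h,B)}\mathbb E\,|\hat\beta_1-\beta_1| .$$
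Throughout, $N=nT\ge3$, $\ell=\ln N$ and $k=\min(h,\lceil\ell\rceil)$. Either $n$ or $T$ may stay bounded.

## 3 The Model and the Estimator

### 3.1 The Model

Let $\phi(z)=\sum_{i=0}^p\phi_iz^i$ and $A(z)=I_n-\phi(z)W_n$.

**Assumption 1.** $W_n$ is the row-standardized adjacency matrix of a simple graph with degrees between $1$ and $d_{\max}$.

**Assumption 2.** $\Phi$ is nonempty and compact. For $\phi\in\Phi$ we have $|\phi_0|<1$, and $|1-\tau\phi(z)|\ge c_0>0$ for all $|z|\le1$ and all eigenvalues $\tau$ of $W_n$. The process $Y_t$ is the causal stationary solution of (1).

**Assumption 3.** The errors are i.i.d. and independent of the covariates. They have mean $0$, variance $1$, a finite fourth moment, and a density $f$ with finite Fisher information $I_f$ for location.

**Assumption 4.** The $x_{s,t}$ are i.i.d. with a known density $f_X$ of one of two kinds.

- (a) The support is bounded, and $f_X\ge c_0$ on a ball $|x|\le r_0$, where $0<r_0\le1$. In this case put $r=0$.
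- (b) The coordinates are independent $N(0,v_j^2)$. In this case put $r=\frac12$ and $r_0=1$.

Assumption 1 covers queen lattices and county maps. Assumption 2 is a uniform form of causality. Assumption 3 allows normal, Laplace and $t(8)$ errors. Design (b) is the one simulated by Wang and Andrews. The positive constants $c,C$ may depend on the fixed quantities above, but never on $n,T,h$.

The matrix $W_n$ is similar to a symmetric matrix through a diagonal matrix of condition number at most $\sqrt{d_{\max}}$. Its eigenvalues $\tau_j$ are therefore real, and
$$\sup_{|z|\le1}\|A(z)^{\pm1}\|\le C,\qquad\sum_j\tau_j=0,\qquad\frac1n\sum_j\tau_j^2\ge\frac1{d_{\max}} .\tag{2}$$

**Lemma 1.** *For every $\phi\in\Phi$, the total variation distance between the laws of the data under $g$ and under $\tilde g$ is at most $C\{N\,\mathbb E(g(x)-\tilde g(x))^2\}^{1/2}$.*

*Proof.* Condition on all covariates and on the errors up to time $-p$. The stacked responses equal $\mathbf A^{-1}\varepsilon+m_g$ plus a term not depending on $g$. Here $\mathbf A$ is the finite block-triangular section of the filter $A$, and $m_g$ stacks the output of the filter $A^{-1}$ applied to $\boldsymbol g(X_t)$.

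Changing $g$ thus amounts to shifting $\varepsilon$ by $\mathbf A(m_g-m_{\tilde g})$. By (2), the expected squared length of this shift is at most $Cn(T+p)\mathbb E(g-\tilde g)^2$. A shift by $a$ in one coordinate has squared Hellinger distance at most $I_fa^2/4$. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. ∎

The variables $u_{s,t}=g(x_{s,t})+\varepsilon_{s,t}$ are i.i.d., with bounded fourth moment and standard deviation $\varsigma\in[1,C]$. Let
$$Z_{s,t}=\big(y_{s,t},(W_nY_t)_s,\dots,(W_nY_{t-p})_s\big)',\qquad S(\phi,\varsigma)=\frac1n\sum_s\operatorname{Cov}Z_{s,t}.$$
Let $\hat S$ be the sample covariance matrix of the $N$ vectors $Z_{s,t}$, and let $(\hat\phi,\hat\varsigma)$ minimize $\|\hat S-S(\cdot,\cdot)\|$ over $\Phi\times[1,C]$.

**Lemma 2.** *Uniformly over $\Phi\times\mathcal G(\infty,B)$, we have $\mathbb E|\hat\phi-\phi|^2\le C/N$.*

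*Proof.* Since $W_n\mathbf 1=\mathbf 1$, all coordinates of all $Z_{s,t}$ have the same mean. After centering, the $i$th coordinates form a vector $K_i(u-\mathbb Eu)$, where $K_i$ maps square-summable arrays to $\mathbb R^N$ with norm at most $C$. A quadratic form with matrix $K_i'K_j$ has variance at most $C\|K_i'K_j\|_{HS}^2\le CN$. The centered sample means have fourth moments $O(N^{-2})$. Hence $\mathbb E\|\hat S-S\|^2\le C/N$.

It remains to prove $|\phi-\tilde\phi|\le C\|S-\tilde S\|$ for any two parameter values. Put
$$a=\frac{(1,-\phi')'}{\varsigma},\qquad m_j(z)=\frac{\varsigma\,(1-\tau_j\tilde\phi(z))}{\tilde\varsigma\,(1-\tau_j\phi(z))},$$
and let $\oint$ denote the average over $|z|=1$. Then $a'Sa=1$. The squared Frobenius norm dominates the sum of the squared moduli of the eigenvalues, so $\tilde a'S\tilde a\ge n^{-1}\sum_j\oint|m_j|^2$. Exchanging the two parameters and adding gives
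$$\operatorname{tr}\big[(\tilde a\tilde a'-aa')(S-\tilde S)\big]\ge\frac1n\sum_j\oint\big(|m_j|^2+|m_j|^{-2}-2\big)\ge\frac1n\sum_j\oint|m_j-1|^2 .$$
The last step uses $\oint m_j=m_j(0)>0$, $\oint|m_j|^{-2}\ge m_j(0)^{-2}$ and $t^{-2}+2t\ge3$ for $t>0$.

The numerator of $m_j-1$ is $(\varsigma-\tilde\varsigma)+\tau_j(\tilde\varsigma\phi(z)-\varsigma\tilde\phi(z))$. By (2) and Parseval's identity, the right side is therefore at least $c|a-\tilde a|^2$. The left side is at most $C|a-\tilde a|\,\|S-\tilde S\|$. Finally, $|\phi-\tilde\phi|\le C|a-\tilde a|$. ∎

### 3.2 Minimum Distance Criterion

We use a Fourier criterion in the manner of Bierens (1982). Put $\omega(x)=f_X(x)^{1/2}(1+|x|^2)^{-q}$ and
$$\mathcal FD(\xi)=\int D(x)\omega(x)e^{i\xi'x}dx,\qquad\|D\|_*=\int\frac{|\mathcal FD(\xi)|}{(1+|\xi|)^{q+1}}\,d\xi .$$
Let $\hat u_{s,t}=(1,-\hat\phi')Z_{s,t}$, and define
$$Q(\tilde g)=\int\Big|\frac1N\sum_{s,t}\hat u_{s,t}\frac{\omega(x_{s,t})}{f_X(x_{s,t})}e^{i\xi'x_{s,t}}-\mathcal F\tilde g(\xi)\Big|\frac{d\xi}{(1+|\xi|)^{q+1}},$$
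$$\mathcal C=\Big\{\tilde g\in\mathcal G(h,B):\ Q(\tilde g)<\inf_{\mathcal G(h,B)}Q+k^2N^{-1/2}\Big\}.$$
The estimator $\hat\beta_1$ is the midpoint of the range of $\tilde\beta_1$ over $\mathcal C$.

**Lemma 3.** *At the true $g$, $\mathbb EQ(g)\le CN^{-1/2}$. Every $\tilde g\in\mathcal C$ satisfies $\|\tilde g-g\|_*\le V:=2Q(g)+k^2N^{-1/2}$.*

*Proof.* With $u$ in place of $\hat u$, the summands in $Q$ are i.i.d. with mean $\mathcal Fg(\xi)$. Their second moment is at most $C\int(1+|x|^2)^{1-2q}dx<\infty$.

The replacement changes the average by at most $|\hat\phi-\phi|\cdot N^{-1}\sum|Z_{s,t}|(\omega/f_X)(x_{s,t})$. The second factor has bounded second moment, because $\mathbb E(|Z_{s,t}|^2\mid x_{s,t})\le C(1+|x_{s,t}|^2)$. Lemma 2 now gives the first claim. The second follows from $\|\tilde g-g\|_*\le Q(\tilde g)+Q(g)$. ∎

For smooth compactly supported $\psi$, Fourier inversion gives
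$$\Big|\int D\omega\psi\Big|\le C\|D\|_*\sum_{|\nu|\le q+1}\|\partial^\nu\psi\|_1 .\tag{3}$$
For $m\ge1$, let $K_m$ be the ball $|x|\le r_0m^r$. Under either design, $\omega\ge C^{-m}$ on $K_m$. Taking $\psi$ to be a nonnegative bump shows that, for continuous $D$,
$$|D|\ge a\text{ on a ball of radius }\epsilon\le1\text{ inside }K_m\quad\Longrightarrow\quad a\le C^m\epsilon^{-q-1}\|D\|_* .\tag{4}$$

## 4 Model Identification

The coefficient $\beta_1$ is identified at every width, since $g$ is real analytic and $\beta_1=\lim_{t\to\infty}g(te_1)/t$. This section measures how stable that identification is.

Let $\mathcal D$ be the set of differences of two members of $\mathcal G(\infty,B)$. For $D\in\mathcal D$, let $\delta$ be the coefficient of $x_1$ in its linear part, and abbreviate $D(te_1)$ to $D(t)$. Fix a smooth probability density $\chi$ supported in $(\frac12,1)$, with mean $\bar t$, and put
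$$\bar D(z)=\int\chi(t)D(tz)\,dt .$$

We use the two-constants theorem (Ransford 1995, Theorem 4.3.7). If an analytic function is bounded by $C_1$ in a domain, and by $C_2$ on a part of the boundary whose harmonic measure at $z$ is $\Omega$, then its modulus at $z$ is at most $C_1^{1-\Omega}C_2^{\Omega}$. In the right half-plane slit along $(0,1]$, the slit has harmonic measure
$$\Omega(z)=\tfrac2\pi\operatorname{Re}\arcsin(1/z).$$
We set $\Omega=1$ on the slit. Note that $\Omega(x)\ge2/(\pi x)$ for $x\ge1$.

**Lemma 4.** *Let $D\in\mathcal D$ and $0<\eta<1$.*

1. *The function $E(z)=\bar D(z)/(1+|\delta|z)$ is analytic and bounded by $C$ in the sector $\Sigma=\{|\arg z|<\kappa\pi/2\}$.*
2. *If $|D|\le\eta$ on $[0,L]$, then $|\delta|\le CL^{-1}(\ln\frac1\eta)^{-\kappa}$.*
3. *If $\|D\|_*\le\eta$, then $|\delta|\le C(\ln\frac1\eta)^{-\kappa-r}$.*

*Proof.* (1) Since $\sigma$ is odd, we may take all slopes $\gamma_{i1}\ge0$. The poles of $\sigma(z+b)$ are the points $-b+i\pi j$ with $j$ odd, and they lie outside $\Sigma$. On $\Sigma$ we have $|1+|\delta|z|\ge\max(1,|\delta z|)$. So it suffices to bound $\int\chi(t)\sigma(tz+b)dt$ for $z\in\Sigma$ and $|b|\le B$.

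This is immediate for $|z|\le1$. For $|z|>1$, integrate by parts:
$$\int\chi(t)\sigma(tz+b)\,dt=\frac12-\frac1z\int\chi'(t)\operatorname{Log}(1+e^{-tz-b})\,dt .$$
The principal logarithm is analytic here, because a point $\zeta\in b+\Sigma$ with $\operatorname{Re}\zeta\le0$ has $|\operatorname{Im}\zeta|<\pi$. Its modulus is at most $C+\ln^+(1/\operatorname{dist}(\zeta,i\pi(2\mathbb Z+1)))$. This bound has uniformly bounded averages over segments of length at least $\frac12$.

(2) For $x\ge L$, the two-constants theorem gives
$$|E(x)|\le C\exp\{-\tfrac2\pi(L/x)^{1/\kappa}\ln\tfrac1\eta\}.$$
The right side is at most $\frac14$ at $x=cL(\ln\frac1\eta)^\kappa$, for small $c$. If this $x$ is at least $L$, then
$$\tfrac12|\delta|x-C\le|\bar D(x)|\le\tfrac14(1+|\delta|x),$$
so $|\delta|x\le C$. Otherwise $\ln\frac1\eta\le C$, and the bound $|\delta|L\le|D(L)|+C$ suffices.

(3) Let $a=\sup_{K_m}|D|$. Since $D$ is $C$-Lipschitz, (4) gives $a\min(a,1)^{q+1}\le C^m\eta$. For small $\eta$, take $m=c\ln\frac1\eta$ with $C^m\le\eta^{-1/2}$. Then $a\le\eta^{1/(2q+4)}$, and part 2 applies with $L=r_0m^r$. For the remaining $\eta$, use $|\delta|\le2M$. ∎

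To use a bound on the width, we pass to rational functions. For locally Lipschitz $R$ with $R(0)=0$, define
$$\mathcal SR(x)=\sum_{j\text{ odd}}\frac1jR(x/j),\qquad\mathcal S^{-1}R(x)=\sum_{j\text{ odd}}\frac{\mu(j)}jR(x/j),$$
where $\mu$ is the Möbius function. The series converge absolutely, and the operators are mutually inverse by Möbius inversion. The partial fraction expansion of $\tanh$ reads
$$\sigma=\mathcal S\rho,\qquad\rho(u)=\frac{2u}{\pi^2+u^2}.\tag{5}$$
On linear functions, $\mathcal S$ is multiplication by $\pi^2/8$.

**Lemma 5.** *If $B=0$ and $D\in\mathcal D$ has at most $m$ neurons, then*
$$|D(x)|\le C^m(1+|x|/m^r)^{2m+1}\|D\|_*\qquad(x\in\mathbb R^q).$$

*Proof.* Let $R=\mathcal S^{-1}(D-D(0))$, and let $\|\cdot\|$ be the supremum norm on $K_m$. By (5), $R=P/\Pi$, where $\Pi=\prod_i(\pi^2+(x'\gamma_i)^2)$ and $\deg P\le2m+1$.

We have $|\nabla\ln\Pi|\le m\Gamma/\pi$, so $\Pi$ varies by a factor at most $C^m$ on any ball of radius $r_0$. On such a ball, Markov's inequality in the form of Kellogg (1928) gives $|\nabla P|\le(2m+1)^2r_0^{-1}\max|P|$. As $K_m$ is a union of such balls,
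$$\|\nabla D\|\le\tfrac{\pi^2}8\|\nabla R\|\le C^m\|R\| .$$
In the other direction, for $x\in K_m$,
$$|D(x/j)-D(0)|\le(2\|D\|)^{1/2}(m^r\|\nabla D\|/j)^{1/2}.$$
Summing with weights $1/j$ gives $\|R\|\le C^m\|D\|^{1/2}\|R\|^{1/2}$. Thus $\|R\|$, $\|\nabla R\|$ and $\|\nabla D\|$ are all at most $C^m\|D\|$. In particular, $|D|\ge\|D\|/2$ on a ball of radius $C^{-m}$ inside $K_m$, and (4) yields $\|D\|\le C^m\|D\|_*$.

Put $y=|x|/(r_0m^r)$. For $y\ge1$, Chebyshev's growth bound on the line through $x$ gives
$$|P(x)|\le(2y)^{2m+1}\max_{|t|\le1}|P(tx/y)|\le(2y)^{2m+1}\Pi(x)\|R\|,$$
because $\Pi$ increases along rays. For $y\le1$, use $|R(x)|\le|x|\,\|\nabla R\|$. Hence $|R(x)|\le C^m(y+y^{2m+1})\|D\|_*$ everywhere. Applying $\mathcal S$ costs a factor at most $\pi^2/8$. ∎

The next lemma constructs networks that imitate a line. Its last step adapts Szegő's (1925) argument for Markov's inequality at a corner. Let $\sigma_b(u)=\frac12\{\sigma(u+b)+\sigma(u-b)\}$, the odd part of $\sigma(u+b)$.

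**Lemma 6.** *For each integer $m\ge1$ there is a function*
$$\Delta_m(x)=\sum_{i=1}^mc_i\sigma_{b_i}(\gamma_ix)-\delta_mx,\qquad\sum|c_i|\le1,\quad\gamma_i\in[0,1],\quad b_i\in[0,B],$$
*such that $cm^{-\kappa}\le\delta_m\le\frac14$ and $|\Delta_m(x)|\le C|x|^{2m+1}$ for all real $x$.*

*Proof.* Let $a(\gamma,b)\in\mathbb R^m$ list the coefficients of $x,x^3,\dots,x^{2m-1}$ in $\sigma_b(\gamma x)$. Let $\mathcal K$ be the convex hull of the vectors $\pm a(\gamma,b)$ with $\gamma\in[0,1]$ and $b\in[0,B]$. By (5), no odd Taylor coefficient of $\sigma$ vanishes. So $\mathcal K$ is a compact symmetric set with nonempty interior.

Let $\delta_m>0$ be such that $\delta_me_1$ lies on the boundary of $\mathcal K$. Then $\delta_m\le\frac14$. By Carathéodory's theorem in a supporting hyperplane, this point is a convex combination of $m$ generators. This defines $\Delta_m$, which has a zero of order at least $2m+1$. It is bounded by $C$ on the unit disc and by $|x|/2$ on $\mathbb R$, so Schwarz's lemma gives the stated bound.

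It remains to bound $\delta_m$ from below. The supporting hyperplane gives a real functional $\mathcal L\psi=\sum_{j\le m}\varphi_j\,[x^{2j-1}]\psi$ with $\varphi_1\delta_m=1$ and
$$|\mathcal L\,\sigma(\gamma x+b)|\le1\qquad(0\le\gamma\le1,\ |b|\le B).$$
We must show that $|\varphi_1|\le Cm^\kappa$.

*Passing to arctangents.* The prime number theorem gives $\sum_{j\le y}\mu(j)/j=O(e^{-c\sqrt{\ln y}})$ (Montgomery and Vaughan 2007, §6.2). Hence
$$\mathsf m(y):=\sum_{j\le y,\ j\text{ odd}}\frac{\mu(j)}j=\sum_{i\ge0}2^{-i}\sum_{j\le y/2^i}\frac{\mu(j)}j=O\big((\ln2y)^{-2}\big).$$
Since $\rho=\mathcal S^{-1}\sigma$, we have, locally uniformly for $|\operatorname{Im}u|<\pi$,
$$\frac2\pi\arctan\frac u\pi=\int_0^1\rho(tu)\frac{dt}t=\int_0^1\sigma(tu)\,\mathsf m(1/t)\frac{dt}t .$$
The weight $\mathsf m(1/t)/t$ is integrable, so $|\mathcal L\arctan((\gamma x+b)/\pi)|\le C$ for the same $\gamma,b$.

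Up to an additive constant, this arctangent equals $\operatorname{Im}\ln(1+wx)$ with $w=i\gamma/(\pi+ib)$. Therefore the odd real polynomial $P(w)=\sum_j\varphi_jw^{2j-1}/(2j-1)$ satisfies $|\operatorname{Im}P|\le C$ on
$$\Sigma'=\{|w|\le r_1,\ \ \kappa\pi/2\le\arg w\le\pi-\kappa\pi/2\},\qquad r_1=(\pi^2+B^2)^{-1/2}.$$

*Bounding the real part.* Put $H(w)=w\frac d{dw}\int\chi(t)P(tw)dt$. Integration by parts expresses both $H$ and $wH'$ as integrals of $P(tw)$ against fixed real weights. So both have bounded imaginary part on $\Sigma'$. The angular derivative of $\operatorname{Re}H$ is $-\operatorname{Im}(wH')$, and $\operatorname{Re}H=0$ on the imaginary axis. Thus $|H|\le C$ on $\pm\Sigma'$.

*The corner estimate.* The polynomial $H$ has degree less than $2m$ and is bounded by $C$ on $[-ir_1,ir_1]$. Bernstein's growth lemma gives $|H|\le C(1+\sqrt2)^{2m}$ on $|w|\le r_1$. In each of the two remaining sectors of this disc, the circular arc has harmonic measure at most $C(|w|/r_1)^{1/\kappa}$ at $w$. Hence $|H|\le C$ on $|w|\le r_1m^{-\kappa}$. Cauchy's estimate gives $\bar t\,|\varphi_1|=|H'(0)|\le Cm^\kappa$. ∎

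## 5 Asymptotic Results

### 5.1 Minimax Rates

**Theorem 1.** *Under Assumptions 1–4, for all $N\ge3$ and $1\le h\le\infty$,*
$$c\,k^{-1-r}N^{-1/(8k+2)}\le\mathcal R_{n,T}(h,0)\le C\,k^{-1-r}N^{-1/(8k+2)},\qquad k=\min(h,\lceil\ln N\rceil).$$
*The estimator $\hat\beta_1$ attains the upper bound. The lower bound holds even if $\phi$ is known.*

*Proof. Upper bound.* By Lemma 3, $\mathbb P(V>N^{-1/4})\le C\ell^2N^{-1/4}$. The loss is bounded, so this event contributes at most a constant times the claimed rate. Off this event, Lemma 4(3) gives
$$|\tilde\beta_1-\beta_1|\le C\ell^{-\kappa-r}\qquad\text{for all }\tilde g\in\mathcal C,\tag{6}$$
where now $\kappa=1$. This settles the case $h\ge\lceil\ell\rceil$, in which $N^{-1/(8k+2)}\asymp1$.

Otherwise $k=h$, and $D=\tilde g-g$ has at most $m=2h$ neurons. By Lemma 5, $|D|\le(C_1L)^{2m+1}V$ on $[0,Lm^r]$ for every $L\ge1$. Choose $L=V^{-1/(2m+1)}/(eC_1)$. If $L\ge1$, then Lemma 4(2) with $\eta=e^{-(2m+1)}$ gives
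$$|\tilde\beta_1-\beta_1|\le Ch^{-1-r}V^{1/(4h+1)} .$$
If $L<1$, then $V^{1/(4h+1)}\ge c$, and the same inequality follows from (6). It passes to the midpoint $\hat\beta_1$. By Jensen's inequality,
$$\mathbb EV^{1/(4h+1)}\le(Ch^2N^{-1/2})^{1/(4h+1)}\le CN^{-1/(8h+2)}.$$

*Lower bound.* Let $a=c_1m^{-r}N^{-1/(4m+2)}$ and $D(x)=\Lambda\Delta_m(ax_1)$. Both designs satisfy $\mathbb E|x_1|^{4m+2}\le(Cm^r)^{4m+2}$. So Lemma 6 gives
$$N\,\mathbb ED^2\le(Cc_1)^{4m+2},\qquad|\delta|\ge c\,c_1m^{-\kappa-r}N^{-1/(4m+2)} .\tag{7}$$
Take $m=2k$ and divide the neurons into two groups of $k$. For small $c_1$, this writes $D=g-\tilde g$ with $g,\tilde g\in\mathcal G(h,0)$. By Lemma 1, the two laws are within total variation distance $\frac12$. For any estimator, the larger of its two risks is at least $\frac12|\delta|(1-\mathrm{TV})$. ∎

When $k=h$, both functions in the lower bound have exactly $h$ distinct neurons, with positive slopes and nonzero output weights. Indeed, with fewer than $m$ such neurons in $\Delta_m$, the Vandermonde equations $\sum_i c_i\gamma_i^{2j-1}=0$ for $2\le j\le m$ would force $\delta_m=0$. So the identification restrictions of Wang and Andrews do not improve the rate, and neither does knowing the exact width.

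**Theorem 2.** *Under Assumptions 1–4, for fixed $B>0$ and all $h\ge\ln N$,*
$$\mathcal R_{n,T}(h,B)\asymp(\ln N)^{-r-\frac2\pi\arctan(\pi/B)} .$$

*Proof.* The derivation of (6) holds for every $B$ and gives the upper bound. For the lower bound, use (7) with $m=\lceil\ell\rceil$. The function $\Delta_m$ consists of $2m$ ordinary neurons. Divide them into two groups of $m\le h$ and argue as before. ∎

The slow rates also affect inference when the true model has no network at all.

**Corollary.** *Let $B=0$. Suppose an interval covers $\beta_1$ with probability at least $0.95$ throughout $\Phi\times\mathcal G(h,0)$. Then its expected length at $g=0$ is at least $c\,k^{-1-r}N^{-1/(4k+2)}$.*

*Proof.* Use (7) with $m=k$, so that $D\in\mathcal G(h,0)$. For small $c_1$, the laws under $0$ and $D$ are within total variation distance $\frac12$. At $g=0$, the interval then contains both $0$ and $\delta$ with probability at least $0.4$. ∎

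### 5.2 The Exact Constant

In this subsection $B=0$ and the design is Gaussian. We take $v_1=1$. The general case follows by writing $x_1=v_1t$ in the same arguments.

The relevant potential is $U(z)=\int_0^1a\,\Omega(z/a)\,da$. It is bounded and continuous in the open right half-plane, harmonic off $(0,1]$, and has boundary value zero on the imaginary axis away from the origin. For $t>0$ we have $\int_0^ta\,\Omega(t/a)\,da=t^2/4$. It follows that
$$U(t)=\tfrac12-\tfrac{t^2}4\quad(0<t\le1),\qquad U(t)\ge\max\Big(\tfrac12-\tfrac{t^2}4,\ \tfrac2{3\pi t}\Big)\quad(t\ge1).\tag{8}$$

**Lemma 7.** *If $D=D_N\in\mathcal D$ and $\|D\|_*\le N^{-1/2+o(1)}$, then $\limsup\ell^{3/2}|\delta|\le3\pi^2\Lambda/4$.*

*Proof.* Let $\psi$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,J-1$. Apply (3) to $\epsilon^{-q}\psi((x-te_1)/\epsilon)/\omega(x)$ with $\epsilon\le1$. The derivatives of $D$ of order $J$ are bounded. So, uniformly for $0\le t\le\sqrt\ell$,
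$$|D(t)|\le C_J\epsilon^J+C_J\epsilon^{-q-1}\exp\{-\ell/2+t^2/4+o(\ell)\}.$$
Choose $\epsilon=\exp\{-(\ell/2-t^2/4)/(J+q+1)\}$. Since $J$ is arbitrary,
$$\ln|D(t)|\le-(1-o(1))\,\ell\,U(t/\sqrt\ell)\qquad(0<t\le\sqrt\ell).$$
The right side increases with $t$. The bound therefore persists when we subtract $D(0)$, which we do, and when we pass to $\bar D$.

By Lemma 4(1) and the extended maximum principle, $\ln|E(z)|\le C-(1-o(1))\ell U(z/\sqrt\ell)$ throughout the right half-plane. Put $L=\frac2{3\pi}\ell^{3/2}$. Lemma 4(3) gives $|\delta|L\le C$. With (8) we obtain
$$|\bar D(x)|\le C\exp\{-(1-o(1))\min(L/x,\ \ell/4)\}\qquad(0<x\le L).$$
Let $R=\mathcal S^{-1}\bar D$. In its series, use this bound for $j\le N$ and $|\bar D(x)|\le Cx$ for $j>N$. For each fixed $w\ge1$, this gives
$$\limsup_N|R(L/w)|\le Ce^{-w}.\tag{9}$$

By (5) and the Laplace transform of the sine,
$$R(L/w)=\frac{2w}\pi\int_0^\infty e^{-w\xi}\{s_N(\xi)+d_N\xi\}\,d\xi,$$
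where
$$d_N=\tfrac4\pi\bar t\,\delta L,\qquad s_N(\xi)=\sum_i\lambda_i\int\chi(t)\sin(t\gamma_{i1}L\xi/\pi)\,dt,\qquad|s_N|\le2\Lambda .$$
Take a subsequence realizing $\limsup|d_N|$ along which $d_N\to d$ and $s_N\to s$ weak-$*$ in $L^\infty$. By (9), the Laplace transform of $s(\xi)+d\xi$ is $O(e^{-w})$ as $w\to\infty$.

It follows that the entire function $\int_0^1e^{w(1-\xi)}\{s(\xi)+d\xi\}d\xi$, which has exponential type, is bounded on both coordinate axes. By the Phragmén–Lindelöf and Liouville theorems it is constant, and it tends to $0$ as $w\to-\infty$. Thus $s(\xi)=-d\xi$ almost everywhere on $(0,1)$, which forces $|d|\le2\Lambda$.

We conclude that $\limsup|\delta|L\le\pi\Lambda/(2\bar t)$. The density $\chi$ can be chosen with $\bar t$ arbitrarily close to $1$. ∎

The matching construction is a rational analogue of M. Riesz's interpolation formula, in the spirit of Borwein and Erdélyi (1995, Chapter 7).

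**Lemma 8.** *For large $N$ there are $g_N\in\mathcal G(\lfloor\ell\ln\ell\rfloor,0)$ with $N\,\mathbb Eg_N^2\to0$ whose linear coefficients satisfy $\liminf\ell^{3/2}\beta_1\ge3\pi^2\Lambda/8$.*

*Proof. From zeros to a network.* Given $y_1,\dots,y_J>0$, put
$$\mathcal B(y)=\prod_{j=1}^J\frac{y-y_j}{y+y_j},\qquad\mathcal T=\frac{1-\mathcal B^2}{1+\mathcal B^2},\qquad\mathcal E=\frac{2\mathcal B}{1+\mathcal B^2},\qquad L=2\sum_jy_j .$$
The rational function $\mathcal T$ is odd, vanishes at $0$ and $\infty$, and has positive real part in the right half-plane. Its poles are therefore simple and imaginary, with positive residues. Expanding at infinity as well, we get
$$\mathcal T(y)=\sum_{j=1}^J\frac{a_jy}{y^2+\theta_j^2},\qquad a_j,\theta_j>0,\qquad\sum_ja_j=L .$$
The function $\mathcal E$ is even, has the same poles, and equals $1$ at infinity. At each pole $\mathcal B=\pm i$, so $\mathcal E/\mathcal T=\pm i$ there. Consequently, for some choice of signs,
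$$\mathcal E(y)=1+\sum_j\frac{\pm a_j\theta_j}{y^2+\theta_j^2}.$$

Let $y_0=\pi/\Gamma$ and $w_j=(\theta_j^2+y_0^2)^{1/2}$. Then
$$R(x):=\frac{2\Lambda}{\pi L}\,x\,\mathcal E\Big(\sqrt{x^2+y_0^2}\Big)=\frac{2\Lambda}{\pi L}\,x+\sum_j\pm\frac{\Lambda a_j\theta_j}{Lw_j}\,\rho(\pi x/w_j).$$
By (5), $g(x)=\mathcal SR(x_1)$ has $J$ neurons, slopes at most $\Gamma$, and total output weight at most $\Lambda$. Moreover,
$$\beta_1=\frac{\pi\Lambda}{4L},\qquad|R(x)|\le\frac{4\Lambda}{\pi L}\,|x|\,\Big|\mathcal B\Big(\sqrt{x^2+y_0^2}\Big)\Big| .\tag{10}$$

*Choosing the zeros.* Let $G(y,t)=\ln\big|\frac{y+t}{y-t}\big|$, which is nonnegative for $y,t>0$. We have
$$\Omega(y)=\frac2{\pi^2}\int_0^1\frac{G(y,t)}{t\sqrt{1-t^2}}\,dt .$$
To check this, expand in powers of $1/y$ for complex $|y|>1$, and extend by harmonicity and continuity. Therefore $U(y)=\int G(y,t)\,d\nu(t)$ for a positive measure $\nu$ on $(0,1]$ with $2\int t\,d\nu=\frac2{3\pi}$.

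Fix $0<\eta<1/20$. By Dini's theorem, $\int_{1/K}^1\min(G,K)\,d\nu$ tends to $U$ uniformly on $[\eta,2]$ as $K\to\infty$. Take $K$ large, partition $[1/K,1]$ finely, and move the mass of each cell to its left endpoint. This gives finitely many $c_i,t_i>0$ with
$$\sum_ic_iG(y,t_i)\ge U(y)-\eta\quad(\eta\le y\le2),\qquad2\sum_ic_it_i\le\frac2{3\pi}.$$

Let $\ell'=\ell/(1-3\eta)$. Place $\lceil c_i\ell'\rceil$ zeros at each point $t_i\sqrt{\ell'}$. Place $\lceil\ell'\rceil$ more at each point $2^iy_0\le\eta\sqrt{\ell'}$, $i\ge0$. For large $N$,
$$J=\Big(\tfrac1{2\ln2}+o(1)\Big)\ell'\ln\ell'\le\ell\ln\ell,\qquad L\le\Big(\tfrac2{3\pi}+4\eta+o(1)\Big)\ell'^{3/2}.\tag{11}$$
Also $L\to\infty$, so $\beta_1\le M$ eventually. For every $y\ge y_0$,
$$-\ln|\mathcal B(y)|\ge(\tfrac12-\eta)\ell'-y^2/4 .$$
For $y\le\eta\sqrt{\ell'}$, the dyadic zeros alone contribute at least $\ell'\ln3$. For $\eta\sqrt{\ell'}\le y\le2\sqrt{\ell'}$, use the first group of zeros and (8). For larger $y$, the right side is negative.

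Inserting this bound in (10) and applying $\mathcal S$ gives
$$|g(x)|\le C|x_1|\min\big(1,\ e^{-(1/2-\eta)\ell'+x_1^2/4}\big).$$
Splitting the expectation at $|x_1|=2\sqrt\ell$ yields
$$\mathbb Eg^2\le C\ell^{3/2}\big(e^{-(1-2\eta)\ell'}+e^{-2\ell}\big)=o(1/N).$$
Now combine (10) and (11), and let $\eta\to0$ slowly with $N$. ∎

**Theorem 3.** *Under Assumptions 1–3 and 4(b), as $N\to\infty$, uniformly over $\ln N\,\ln\ln N\le h\le\infty$,*
$$\mathcal R_{n,T}(h,0)=(1+o(1))\,\frac{3\pi^2\Lambda}{8\,v_1(\ln N)^{3/2}} .$$
*The estimator $\hat\beta_1$ is asymptotically minimax.*

*Proof.* For the lower bound, compare $g_N$ and $-g_N$ from Lemma 8. By Lemma 1, the total variation distance between their laws tends to zero. So the risk is at least $1-o(1)$ times the linear coefficient of $g_N$.

For the upper bound, Lemma 3 shows that $Q(g)<k^2N^{-1/2}$ except with probability $O(\ell^{-2})$. The exceptional event contributes $o(\ell^{-3/2})$ to the risk. Otherwise $g\in\mathcal C$, and $\mathcal C$ has $\|\cdot\|_*$-diameter at most $4k^2N^{-1/2}$. By Lemma 7, the range of $\tilde\beta_1$ over $\mathcal C$ has length at most $(\frac34\pi^2\Lambda+o(1))\ell^{-3/2}$. This range contains $\beta_1$, so its midpoint errs by at most half that length. ∎

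The constant does not depend on the spatial weights, the autoregressive parameters, the error density, the dimension $q$ or the slope bound $\Gamma$.

Two questions remain open. For fixed $h$ and $B>0$, the lower bound of Theorem 1 still holds, but I have not determined the exact exponent. I also have not shown that maximum likelihood attains these bounds.

## 6 A Numerical Example

The difficulty is already visible with one neuron. Consider
$$g_1(x)=-\tfrac3{16}x+8\sigma(x/4),\qquad g_2(x)=\tfrac3{16}x+\sigma(x/2).$$
With $u=x/4$, formula (5) gives
$$|g_1-g_2|=\sum_{j\text{ odd}}\frac{48|u|^5}{\pi^2j^2(\pi^2j^2+u^2)(\pi^2j^2+4u^2)}\le\frac{|u|^5}{20}.$$

Take standard normal covariates and errors, common fixed initial values, and $N=3107$, the number of counties in the election study. The Kullback–Leibler divergence between the two models is at most $3107\cdot945/(800\cdot4^{10})<0.0036$. By Pinsker's inequality, any rule for deciding whether $\beta_1$ is $-0.1875$ or $+0.1875$ errs with probability above $0.47$ under one of them.

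For scale, Wang and Andrews report coefficients of $0.148$ and $0.203$ for the share of residents under 18. Their fitted neurons are steeper, so the example does not show that those particular estimates are wrong. It shows that the model alone cannot guarantee the sign of a coefficient of that size.

A different summary remains accurate. Under design (b), the average slope $\mathbb E\,\partial_1g(x)$ equals $\mathbb E[x_1g(x)]/v_1^2$. By the proof of Lemma 3, the statistic $(Nv_1^2)^{-1}\sum_{s,t}\hat u_{s,t}(x_{s,t})_1$ estimates it with mean absolute error $O(N^{-1/2})$, uniformly over all widths.

## References

- Bierens, H. J. (1982). Consistent model specification tests. *J. Econometrics* 20.
- Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities.* Springer.
- Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
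- De Ryck, T., Lanthaler, S. and Mishra, S. (2021). On the approximation of functions by tanh neural networks. arXiv:2104.08938.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Grabovsky, Y. and Hovsepyan, N. (2018). Optimal error estimates for analytic continuation in the upper half-plane. arXiv:1812.05715.
- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46. Earlier version: arXiv:1507.04313.
- Kellogg, O. D. (1928). On bounded polynomials in several variables. *Math. Z.* 27.
- Montgomery, H. L. and Vaughan, R. C. (2007). *Multiplicative Number Theory I.* Cambridge University Press.
- Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.
- Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56.
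- Rügamer, D. (2023). A new PHO-rmula for improved performance of semi-structured networks. arXiv:2306.00522.
- Su, L. and Jin, S. (2010). Profile quasi-maximum likelihood estimation of partially linear spatial autoregressive models. *J. Econometrics* 157.
- Szegő, G. (1925). Über einen Satz von A. Markoff. *Math. Z.* 23.
- Wang, W. and Andrews, B. (2018). Partially specified spatial autoregressive model with artificial neural network. arXiv:1801.07822.
- Wang, W. and Andrews, B. (2019). Partially specified space time autoregressive model with artificial neural network. arXiv:1905.05074.
- Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
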